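# The Price of Interpretability in Meta Learning Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When a bandit comes from a known collection of $M$ tasks, exploration can be written in advance as a flowchart: pull an arm, compare the average reward with a threshold, branch, and eventually commit. Mutti et al. (2025) showed that such decision trees have small regret on well-separated collections. We determine how much a small tree loses against *unrestricted* algorithms on *arbitrary* collections. For Gaussian and Bernoulli bandits with horizon $H$, every algorithm can be distilled into a random threshold tree with at most $(1+\varepsilon)M$ leaves. On every task, the regret grows by a factor of at most $\varepsilon^{-2}\,\mathrm{polylog}(MH)$, up to an additive term of the same order. No separation is needed, the number of arms plays no role, and the factor $\varepsilon^{-2}$ is necessary. Richer observations change the answer. For $M$ polynomial in $H$, the worst-case loss in Gaussian contextual bandits is $\exp(\Theta(\log^{2/3}H))$. In episodic Markov decision processes, an optimal regret $1\le R\le\sqrt H$ becomes $\tilde\Theta(\sqrt R\,H^{1/4})$ in the worst case.

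## 1 Introduction

In a *multi-armed bandit* (MAB; Lattimore & Szepesvári, 2020), an agent repeatedly chooses among arms with unknown reward distributions. Its *regret* is the reward it loses against the best arm. Often the bandit is known to be one of $M$ tasks, such as $M$ types of patient, that can be studied offline. Algorithms that use this knowledge typically update a posterior or a confidence set after every round. A physician cannot inspect their behavior in advance, as one can with a clinical flowchart.

Mutti et al. (2025) proposed to meta learn the flowchart itself. Their plan is a decision tree that classifies the task by thresholding average rewards and then exploits. If any two tasks differ by $\lambda$ on some arm, its regret is $\tilde O(\lambda^{-2}C_\lambda)$, where $C_\lambda$ is a classification coefficient. They give a nearly matching lower bound for a family in which informative arms and rewarding arms are disjoint, and they ask whether the approach extends to Markov decision processes (MDPs).

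This leaves open whether insisting on a tree is costly. In a general collection, some tasks are not worth telling apart, and the cost of an experiment depends on the unknown task. A good algorithm may also accumulate weak evidence over many arms, whereas a tree keeps only the branch taken at each test. Finally, a tree is readable only if it is *small*. Noisy tests send borderline tasks down both branches, so a bound on depth does not give a comparable bound on size.

We study the *price of interpretability*: the factor lost in regret, task by task, when an arbitrary algorithm is replaced by a small tree. With $L=\log_2(MH)$, the results are as follows.

| Collection | Leaves | Price on every collection | Price on some collection |
|---|---|---|---|
| Gaussian or Bernoulli MABs | $2M$ | $O(L^9)$ | |
| Gaussian MABs | $M+r$, $r\le M/2$ | $\tilde O(M^2/(r+1)^2)$ | $\tilde\Omega(M^2/(r+1)^2)$ |
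| Gaussian contextual bandits | $2M$ | $\exp(O(L^{2/3}))$ | $\exp(\Omega(L^{2/3}))$ |
| $m$ outcomes per decision | $2M$ | $\tilde O(m)$ | $\tilde\Omega(m)$ |
| Episodic MDPs | $2M$ | $\tilde O(H^{1/4})$ | $\Omega(H^{1/4})$ |

The first row says that the classification view is essentially without loss of generality for these MABs, even with two leaves per task.

Section 2 defines plans and their price. Section 3 presents the distillation procedure for MABs and the trade-off between size and regret. Section 4 treats contexts and MDPs, and Section 5 discusses related work. All proofs are in the Appendix.

## 2 Problem setting

Let $\mathbb M=\{\nu_i\}_{i\in[M]}$ be a collection of tasks, $\Pi$ a finite set of decisions, and $H$ a horizon, with $M,H\ge2$. Taking decision $\pi$ in task $i$ yields an independent observation $o\sim\nu_i(\pi)$, with density $\nu_i(o\mid\pi)$. The observation includes a reward of mean $\mu_i(\pi)\in[0,1]$. There are three main cases.

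- In a *MAB*, decisions are arms and only the reward is observed.
- In a *contextual bandit*, a context $x$ is drawn from a distribution $\mathcal P$ on a finite set, shared by all tasks. Decisions are maps from contexts to arms, and both context and reward are observed.
- In an *episodic MDP*, decisions are policies, a round is an episode, and the trajectory is observed. The total reward lies in $[0,1]$.

*Gaussian* means that, given the arm and the context, the reward is normal with variance one and mean in $[0,1]$. Throughout, rewards are either Gaussian or lie in $[0,1]$.

An *algorithm* $\mathcal A$ maps histories to distributions on $\Pi$. For a cost function $g:\Pi\to[0,1]$, let
$$\mathrm{Cost}^g_i(\mathcal A)=\mathbb E_i^{\mathcal A}\Big[\sum_{t=1}^H g(\pi_t)\Big].$$
The regret $\mathrm{Reg}_i(\mathcal A)$ is the cost for $g=\Delta_i:=\mu_i^*-\mu_i$, where $\mu^*_i=\max_\pi\mu_i(\pi)$.

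**Meta training.** We know $\mathbb M$ and can query an algorithm $\mathcal A$, the *teacher*, on histories of our choice. The teacher could be Thompson sampling, a trained network, or the Bayes-optimal policy. We output a *plan*, which is a finite rooted tree. Each internal node has at least two children and carries a decision $\pi$, a count $n\ge1$, and a rule that selects a child from $n$ fresh observations of $\pi$. Each leaf carries a decision. In a *threshold plan*, the format of Mutti et al. (2025), every internal node is binary and asks whether the average reward is at most a given number.

**Test.** The agent walks down from the root, repeats the decision of the leaf it reaches, and stops after $H$ rounds in total. It has no access to the teacher. Meta training may be randomized. Its output is then a *random plan*, whose costs are averaged over the draw.

The *price* $\mathrm{Price}(\mathbb M,H,z)$ is the infimum of the $\Gamma$ with the following property. For every $\mathcal A$, some random plan that always has at most $z$ leaves satisfies
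$$\mathrm{Reg}_i(\mathrm{Plan})\le\Gamma\,(\mathrm{Reg}_i(\mathcal A)+1)\qquad\text{for all }i\in[M].$$

**Notation.** We set $L=\log_2(MH)\ge2$. The symbols $O,\Omega$ hide absolute constants, and $\tilde O,\tilde\Omega$ also hide fixed powers of $L$. The Hellinger distance $d_\pi(i,j)=\|\sqrt{\nu_i(\pi)}-\sqrt{\nu_j(\pi)}\|_2$ is a pseudometric on $[M]$. In the Gaussian case, if $\delta(x)$ is the difference of the two mean rewards at context $x$, then
$$d_\pi(i,j)^2=2\,\mathbb E_{\mathcal P}\big[1-e^{-\delta(x)^2/8}\big]\ge\tfrac15\mathbb E_{\mathcal P}[\delta(x)^2].\tag{1}$$
For bounded rewards, $d_\pi$ dominates total variation. In both cases,
$$|\mu_i(\pi)-\mu_j(\pi)|\le3\,d_\pi(i,j).\tag{2}$$

## 3 Meta learning bandits with distillation

Our main result compares a small threshold plan with an arbitrary teacher.

**Theorem 3.1.** *Let $\mathbb M$ be any collection of Gaussian MABs or of Bernoulli MABs, let $\mathcal A$ be any algorithm, and let $\varepsilon\in(0,1]$. Algorithm 2 outputs a random threshold plan with at most $(1+\varepsilon)M$ leaves such that, for every task $i$ and every $g:\Pi\to[0,1]$,*
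$$\mathrm{Cost}_i^g(\mathrm{Plan})\le O(\varepsilon^{-2}L^9)\,\big(\mathrm{Cost}_i^g(\mathcal A)+1\big).$$

The plan does not depend on $g$. Besides regret, it therefore controls the expected use of every set of arms, for instance the treatments that are unsafe for a given type of patient. Taking a nearly optimal teacher, and averaging over the draw for the second claim, gives the following.

**Corollary 3.2.** *On any such collection, let $R^*$ be the minimax regret. A random threshold plan with at most $2M$ leaves has regret $O(L^9)(R^*+1)$ on every task. For any prior with optimal Bayes regret $R^{\mathrm B}$, a single deterministic threshold plan with at most $2M$ leaves has Bayes regret $O(L^9)(R^{\mathrm B}+1)$.*

The plan is built from tests that classify the task only up to a prescribed precision. Fix $a=\log(1+\varepsilon)/\log M$, so that $M^{1+a}=(1+\varepsilon)M$.

**Lemma 3.3.** *There is an $N=O(\varepsilon^{-2}L^5)$ with the following property. For any collection, nonempty $S\subseteq[M]$, decision $\pi$ and $\theta\in(0,1]$, there is a subtree $\mathrm{Test}(S,\pi,\theta)$ that plays only $\pi$, at most $N/\theta^2$ times. Its exits are labelled by nonempty sets $S_1,\dots,S_r\subseteq S$ such that:*

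1. *every $S_l$ has $d_\pi$-diameter at most $\theta$;*
2. *$\sum_l|S_l|^{1+a}\le|S|^{1+a}$;*
3. *on any task $i\in S$, the exit reached contains $i$ with probability at least $1-H^{-2}$.*

*If $r=1$, the test has no nodes. For Gaussian and Bernoulli MABs, it consists of threshold nodes.*

A small tree cannot pass real observations to the teacher, because there are too many possible histories. We instead run the teacher offline on *simulated* observations, each drawn from a random task that is still plausible on the current branch. Real observations serve only to keep this simulation accurate.

Below, "$S\leftarrow\mathrm{Test}$" means that we attach the test to the end of the branch and continue from each exit, with that exit's label and fresh randomness.

> **Algorithm 1: Step**
>
> **Input:** a branch labelled $S$, a simulated history $h$, parameters $\rho\ge1$ and $T\in[H]$.
>
> 1. Draw $\pi\sim\mathcal A(h)$.
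> 2. $S\leftarrow\mathrm{Test}(S,\pi,\rho^{-1/2})$.
> 3. Draw $c$ uniformly from $S$ and $o\sim\nu_c(\pi)$. Append $(\pi,o)$ to $h$.
> 4. Draw $U$ uniformly from $(0,1)$. If $U\le1/T$, *mark* this point of the branch with $\pi$.
> 5. $S\leftarrow\mathrm{Test}(S,\pi,\sqrt{U/\rho})$.
> 6. *(Optional guard.)* Set $\gamma=\sqrt{\nu_c(o\mid\pi)}/(4L)$ and $S\leftarrow\mathrm{Test}(S,\pi,\gamma)$. Abort the run if $d_\pi(c,j)>2\gamma$ for some $j\in S$.

A *run* is a sequence of at most $T$ steps that starts from an empty history. The label $S$ is never reset.

> **Algorithm 2: Distill**
>
> 1. Start with one branch, labelled $[M]$.
> 2. On every branch, perform runs according to a schedule. The *basic schedule* has $T=H$ and $\lceil8L\rceil$ runs, each lasting $H$ steps unless aborted.
> 3. Cut every branch at its first mark, which becomes a leaf with the marked decision. End unmarked branches with an arbitrary leaf.

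Theorem 3.1 uses the basic schedule. We take $\rho=5L^2$ without the guard for Gaussian rewards, and $\rho=64L^3$ with the guard for Bernoulli rewards.

The key is the random precision in line 5. Its expected cost is only $N\rho\log T$ pulls. Yet it removes each task $j$ with probability at least $\rho\,d_\pi(i,j)^2$, where $i$ is the true task. The expected fraction of $S$ removed is thus at least $\rho$ times the expected squared error of the simulation. Since $S$ can be halved only $\log_2M$ times, the total squared error over the whole horizon is about $(\log M)/\rho$. Most tests have no nodes, so the tree stays small.

**Lemma 3.4.** *With any schedule of bounded length, the plan has at most $(1+\varepsilon)M$ leaves. The schedules in this paper make $O(MHL^2)$ calls to the teacher and to the simulators. Given the distances $d_\pi$ for the requested decisions, the remaining work takes $\mathrm{poly}(M,H,1/\varepsilon)$ arithmetic operations.*

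### 3.1 Necessity of extra leaves

One might hope for exactly one leaf per task. Consider the Gaussian collection `sawtooth`, with tasks and arms in $\{0,\dots,M-1\}$ and
$$\mu_i(k)=\frac{(k-i)\bmod M}{M}.$$
Any two tasks differ by at least $1/2$ on some arm, so this collection is well separated.

**Theorem 3.5.** *Let $M\ge4$ and $H\ge8M^4$, and let $0\le r\le M/2$ be an integer. On `sawtooth`, some algorithm has regret $O(L^2)$ on every task. Every plan with at most $M+r$ leaves satisfies*
$$\frac1M\sum_i\mathrm{Reg}_i(\mathrm{Plan})\ge\frac3{64}\Big(\frac M{r+1}\Big)^2.$$

Theorem 3.1 with $\varepsilon=(r+\frac12)/M$ matches this up to logarithms. The worst-case price therefore falls from $\tilde\Theta(M^2)$ with $M$ leaves to polylogarithmic with $2M$ leaves.

## 4 Contexts and MDPs

The same procedure applies to richer observations. A node now plays a policy, finds the most likely task in a listed set, and branches on the group that contains it.

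**Theorem 4.1.** *The guarantee of Theorem 3.1 holds for general plans, with the factor $O(\varepsilon^{-2}L^9)$ replaced by*

1. *$\varepsilon^{-2}\exp(O(L^{2/3}))$ for any collection of Gaussian contextual bandits;*
2. *$O(m\,\varepsilon^{-2}L^9)$ for any collection in which, for each decision, the observations of all tasks lie in a set of size $m$.*

Without such assumptions, a simulated observation may be impossible under the true task and mislead the teacher for the rest of the run. We limit the damage by aborting runs whose rewards fall behind a benchmark. Within a run, let $V_t=\sum_{s\le t}\mu_{c_s}(\pi_s)$, which is known at meta training.

> **Algorithm 3: Budgeted schedule**
>
> **Input:** $\tau\in[1,H]$. Set $\rho=32\tau L^3$ and $B=\lceil8L\rceil$. Let $T$ be the power of two in $(H/(2\tau),H/\tau]$. The guard is off.
>
> Start with $(n,v,b)=(1,0,1)$. While $n\le T$, perform an *epoch*:
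>
> 1. Make $2B+1$ runs of $n$ steps, aborting a run as soon as $tv-V_t>b$.
> 2. If most of these runs are aborted, double $b$. Otherwise, set $v$ to the largest $V_n/n$ among those not aborted, and then double $n$.

**Theorem 4.2.** *Take any collection, any algorithm $\mathcal A$, any $\varepsilon\in(0,1]$ and any $\tau\in[1,H]$. The budgeted schedule yields a random plan with at most $(1+\varepsilon)M$ leaves such that, for every task $i$,*
$$\mathrm{Reg}_i(\mathrm{Plan})\le O(\varepsilon^{-2}L^{11})\Big(\tau\,(\mathrm{Reg}_i(\mathcal A)+1)+\frac{\sqrt H}\tau\Big).$$

With $\varepsilon=1$ and $\tau=H^{1/4}$, the price is $\tilde O(H^{1/4})$. If the teacher's regret is at most $R\ge1$ on every task, then $\tau=\max\{1,H^{1/4}/\sqrt R\}$ gives regret
$$\tilde O\big(R+\sqrt R\,H^{1/4}\big).$$
Small trees thus preserve every rate of at least $\sqrt H$ on every collection of episodic MDPs.

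### 4.1 Necessity of a larger price

None of these larger factors is an artifact of the construction.

**Theorem 4.3.** *There are collections of contextual bandits with the following properties.*

1. *For every $R\in[1,\sqrt H]$, a Bernoulli collection with $M=20H$ has minimax regret at most $R$. On it, every plan with at most $\frac14\exp(H^{3/4}/2)$ leaves has regret at least $\sqrt R\,H^{1/4}/400$ on average over the tasks.*
2. *For large $M$ and $H\ge M^4$, a Bernoulli collection with $m=2M+2$ outcomes has $\mathrm{Price}(\mathbb M,H,2M)=\Omega(m/\log m)$.*
3. *For large $H$, a Gaussian collection with $M=20H$ has price $\exp(\Omega(\log^{2/3}H))$, even with $\frac14\exp(H^{3/4}/2)$ leaves.*

These bounds allow arbitrary rules at the nodes. A Bernoulli contextual bandit is a one-step MDP, so the first claim shows that $\sqrt R\,H^{1/4}$ is the right rate for MDPs. The obstruction is incidental evidence. Rare contexts rule out a random set of tasks, and an algorithm can tailor its arm to that set. A plan cannot list enough policies to do the same.

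## 5 Related work

**Latent and meta learning bandits.** Finite collections of bandits were studied by Maillard & Mannor (2014) and Hong et al. (2020), among others. Decision-tree plans with overlapping splits, and the question about MDPs, come from Mutti et al. (2025). Their tree needs only subgaussian noise and separated means. We use knowledge of the noise distribution, remove separation, and compete with every algorithm on every task. The decision-estimation coefficient (Foster et al., 2023) bounds the minimax regret of general classes but does not constrain the form of the algorithm.

**Optimal decision trees.** Greedy trees approximate the cost of identifying a hypothesis, with or without noise (Arkin et al., 1993; Golovin et al., 2010; Gan et al., 2021). These works do not address regret, where costs depend on the unknown task and identification may be unnecessary.

**Explainable clustering.** Dasgupta et al. (2020) studied the price of threshold trees for clustering. Makarychev & Shan (2022) showed that, for $k$-means, allowing $(1+\delta)k$ leaves lowers it from $\tilde\Theta(k)$ to $O(\delta^{-1}\log^2k\log\log k)$. This is the closest precedent for our size trade-off, and we borrow their use of scales distributed as $\sqrt U$. Their setting has no sampling cost and no adaptive competitor.

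**Partitions and simulation.** Lemma A.1 is a standard region-growing argument in the style of Awerbuch & Peleg (1990), Seymour (1995) and Indyk (2001). Answering an algorithm's queries by simulation, at a cost measured in squared Hellinger distance, appears in query complexity (Ben-David & Blais, 2020).

**Distillation.** Bastani et al. (2018) extract tree policies for a fixed MDP, and Bressan et al. (2024) study the approximation of classifiers by trees. Here the distilled object is a learning algorithm, including its exploration.

## 6 Conclusion

For Gaussian and Bernoulli bandits, a flowchart with two leaves per task explores nearly as well as any algorithm. With contexts or dynamics, this remains true for regret of order $\sqrt H$ and above. Below that scale there is a larger price, for which we gave nearly matching bounds.

Several questions remain. We have not optimized the logarithmic factors, and the procedure needs a teacher. The guarantee for all tasks at once is in expectation over a tree drawn offline, while our guarantee for a single tree is relative to a prior. Finally, the instances of Theorem 4.3 have superpolynomially many arms, and the price may be lower when arms are few.

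## A Auxiliary lemmas

The lemmas of this section are proved in Appendix B.3.

**Lemma A.1 (Partition).** *Let $(S,d)$ be a pseudometric space with $1\le|S|\le M$. Let $J\ge1$ be an integer with $(1+a)^J\ge\log_2M$, and let $w=\theta/(4J)$. Then $S$ has a partition into nonempty cells $Q_l$ whose neighborhoods $S_l=\{j\in S:d(j,Q_l)\le w\}$ have diameter at most $\theta$ and satisfy $\sum_l|S_l|^{1+a}\le|S|^{1+a}$. If $d=d_\pi$ for a Gaussian or Bernoulli arm, the cells correspond to disjoint intervals of means.*

For the other lemmas, fix a true task $i$. The *ideal walk* descends the uncut tree of Algorithm 2 on task $i$, without a time limit. If a test selects an exit that does not contain $i$, the walk takes the first exit that does. Hence $i\in S$ throughout.

Test observations are independent of the construction. We may therefore generate the variables $\pi_s,c_s,o_s,U_s$ of step $s$ when the walk reaches it. Probabilities refer to this joint process, and we write $d_s=d_{\pi_s}(c_s,i)$. Line 2 of Algorithm 1 ensures $\rho d_s^2\le1$.

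**Lemma A.2 (Potential).** *Let $Z_s\ge0$ be a function of $(\pi_s,c_s,o_s)$ whose mean, given $\pi_s$, $c_s$ and the past, is at most $1+\rho d_s^2$. Then $\mathbb E\prod_sZ_s\le M$, where the product runs up to any bounded stopping time. This also holds conditionally from the start of any run, and when $o_s$ is drawn from $\nu_i(\pi_s)$ instead. In particular, $I=\sum_sd_s^2$ satisfies*
$$\mathbb E[I]\le L/\rho,\qquad\mathbb P(I>L/\rho)\le1/H.\tag{3}$$

We distinguish three regimes, each with an exponent $q$:

- **(G)** Gaussian MABs, with $q=L$ and $\rho=5q^2$;
- **(C)** Gaussian contextual bandits, with $q=L^{1/3}$ and $\rho=5e^{q^2/2}$;
- **(A)** arbitrary collections, with $q=L$ and $\rho\ge15q^2$.

Let $\ell_s=\nu_{c_s}(o_s\mid\pi_s)/\nu_i(o_s\mid\pi_s)$. In regime (A), step $s$ is *misleading* if $\ell_s>(1+1/q)^2$. In regimes (G) and (C), no step is called misleading.

**Lemma A.3 (Fidelity).** *Condition on everything before a run. Sum $g(\pi_t)$ over the steps of the run, stopping after the first misleading step if there is one. This sum has mean at most*
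$$(MH)^{1/q}\,\big(\mathrm{Cost}_i^g(\mathcal A)+1\big).$$
*In regime (A), the run contains a misleading step with probability at most $4L^3/\rho$.*

**Lemma A.4 (Cost).** *Suppose that the guard is off, or that there are $m$ outcomes per decision and $\rho\ge16mL^2$. Let $s^*$ be the first marked step of the ideal walk, or its last step if none is marked. With $W=N\rho(2+\log T)+H/T$,*
$$\mathrm{Cost}_i^g(\mathrm{Plan})\le1+H\,\mathbb P(\text{no mark})+W\,\mathbb E\Big[\sum_{s\le s^*}g(\pi_s)\Big].$$

## B Proofs

### B.1 Proofs of Section 3

#### Proof of Lemma 3.3

Apply Lemma A.1 to $(S,d_\pi)$ with the least admissible $J$. Since $\varepsilon/L\le a\le1$, we have $J=O(\varepsilon^{-1}L\log L)$. Label the exits by the sets $S_l$, which gives properties 1 and 2. If there is only one cell, then $S_1=S$ and no node is needed.

Otherwise, draw $n=\lceil4w^{-2}\log(MH)\rceil$ observations. Compute a maximum likelihood task $\hat\jmath\in S$ and take the exit of its cell. By Markov's inequality for the square root of the likelihood ratio,
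$$\mathbb P_i(\hat\jmath=j)\le\big(1-d_\pi(i,j)^2/2\big)^n.$$
So $d_\pi(i,\hat\jmath)\le w$ except with probability $Me^{-nw^2/2}\le1/(MH^2)$. We call such a batch *accurate*. After an accurate batch, the exit contains $i$.

For a Gaussian or Bernoulli arm, order the cells by their means and break likelihood ties toward the smaller mean. By monotonicity of the likelihood ratio, the index of the cell of $\hat\jmath$ is nondecreasing in the average reward. Thus "is the index at most $l$?" is a threshold test. Replace the node by a balanced binary search over the cells, with a fresh batch for each question.

The search uses at most $\lceil\log_2M\rceil$ batches, and all are accurate with probability at least $1-H^{-2}$. If it ends at cell $l$, then some batch gave an index at least $l$ and some batch gave an index at most $l$. The tasks within $w$ of $i$ form an interval of means. When all batches are accurate, this interval therefore meets $Q_l$, and $i\in S_l$.

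In both cases the number of pulls is $O(J^2L^2/\theta^2)=O(\varepsilon^{-2}L^5/\theta^2)$. ∎

#### Proof of Lemma 3.4

The sum of $|S|^{1+a}$ over the ends of the branches starts at $(1+\varepsilon)M$. By Lemma 3.3, it never increases. Labels are nonempty and cutting cannot add leaves, which proves the size bound.

The basic schedule has $O(L)$ runs per branch, and the budgeted schedule has $O(L^2)$, as shown in the proof of Theorem 4.2. Hence there are $O(MHL^2)$ steps in total. Each makes one teacher call, one simulator call, and at most three uses of the polynomial-time recursion in Lemma A.1. ∎

#### Proof of Theorem 3.1

We prove Theorem 4.1 at the same time. Use the basic schedule. In regimes (G) and (C), the guard is off. With $m$ outcomes, use regime (A) with the guard and $\rho=32mL^3$. Bernoulli MABs are the case $m=2$.

*The guard.* If a step does not abort, then $d_\pi(c,i)\le2\gamma$ because $i\in S$. Hence
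$$\sqrt{\nu_i(o\mid\pi)}\ge\Big(1-\frac1{2L}\Big)\sqrt{\nu_c(o\mid\pi)},$$
which gives $\ell\le(1+1/L)^2$. A misleading step is therefore always the last step of its run.

If a step aborts, then $d_\pi(c,i)>\gamma$, because all of $S$ is within $\gamma$ of $i$. This means $\nu_c(o\mid\pi)<16L^2d_\pi(c,i)^2$. Given $\pi$ and $c$, that event has probability at most $16mL^2d_\pi(c,i)^2$. By (3), each run aborts with conditional probability at most $16mL^3/\rho=1/2$.

*Marks.* A run without a mark either aborts or draws $H$ values of $U$ above $1/H$. This has conditional probability at most $1/2+1/e<7/8$. So the expected number of runs begun before any mark is at most $8$, and
$$\mathbb P(\text{no mark})\le(7/8)^{8L}\le1/H.$$

*Conclusion.* In all three regimes, Lemma A.3 bounds the cost of an entire run. Lemma A.4 then gives
$$\mathrm{Cost}_i^g(\mathrm{Plan})\le2+8W(MH)^{1/q}\big(\mathrm{Cost}_i^g(\mathcal A)+1\big),\qquad W=O(\varepsilon^{-2}L^6\rho).$$
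For $q=L$ we have $(MH)^{1/q}=2$. The factor is then $O(\varepsilon^{-2}L^8)$ in regime (G) and $O(m\varepsilon^{-2}L^9)$ with $m$ outcomes. In regime (C), both $\rho$ and $(MH)^{1/q}$ are $\exp(O(L^{2/3}))$. Lemmas 3.3 and 3.4 give the form and size of the plan. ∎

#### Proof of Theorem 3.5

For the upper bound, note that
$$\mu_i(k)-\mu_i(M-1)=\frac{k+1-M}M+\mathbf 1\{i>k\}.$$
Thus $O(L)$ pulls of two arms decide whether $i>k$, with error probability at most $1/(MH)$. Binary search followed by exploitation has regret $O(L^2)$.

For the lower bound, fix a plan. We may assume that its average regret is at most $M^2$, so each task has regret at most $M^3$. Extend the walk beyond round $H$ until it reaches a leaf. That leaf determines the first $H$ arms pulled. Say that it *serves* task $i$ if more than half of these pulls are the optimal arm of $i$. Optimal arms are distinct, so a leaf serves at most one task.

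Reaching a leaf that does not serve $i$ costs at least $H/(2M)\ge4M^3$. Hence task $i$ reaches a leaf serving it with probability at least $3/4$. Call $i$ *simple* if exactly one leaf serves it. There are at most $M+r$ leaves, so at least $M-r\ge2$ tasks are simple.

Let $v$ be the lowest common ancestor of the leaves serving simple tasks, and let $n$ be its count. Sort the simple tasks by their means on the arm of $v$. Some two consecutive ones have their leaves below different children of $v$, and their means differ by at most $(r+1)/M$. At $v$, each selects its own child with probability at least $3/4$. Their batches are therefore at total variation distance at least $1/2$. Pinsker's inequality gives
$$n\ge n_0:=\big\lceil M^2/(r+1)^2\big\rceil.$$

Every simple task reaches $v$ with probability at least $3/4$. On that event, the first $n_0\le H$ pulls form a fixed sequence. The gaps of any one arm across the tasks are $0,1/M,\dots,(M-1)/M$. Their sum over at least $M/2$ tasks is at least $(M-2)/8\ge M/16$. The average regret is thus at least
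$$\frac1M\cdot\frac34\cdot n_0\cdot\frac M{16}=\frac{3n_0}{64}.\qquad∎$$

### B.2 Proofs of Section 4

Theorem 4.1 was proved together with Theorem 3.1.

#### Proof of Theorem 4.2

Fix $i$, and put $R=\mathrm{Reg}_i(\mathcal A)+1$ and $\sigma=\sqrt H/\tau$. We are in regime (A). Within a run, write $G_t=\sum_{s\le t}\Delta_i(\pi_s)$, and let $G$ be its final value.

*Length of the schedule.* We always have $tv-V_t\le T$, so $b$ doubles at most $\log_2T$ times. There are thus at most $2\log_2T+1\le2L$ epochs and $O(L^2)$ runs. The last epoch contains more than $B$ runs of $T$ steps. Hence
$$\mathbb P(\text{no mark})\le(1-1/T)^{BT}\le1/H.$$

*A good event.* By (2), (3) and Cauchy–Schwarz, with probability at least $1-1/H$ every prefix of every run satisfies
$$|t\mu_i^*-V_t-G_t|\le3\sqrt{TL/\rho}\le\sigma.\tag{4}$$

Call a run *bad* if $G>16R$. By Lemma A.3, the cost of a run up to its first misleading step has conditional mean at most $2R$, and such a step occurs with conditional probability at most $1/(8\tau)$. So each run is bad with conditional probability at most $1/4$.

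By the Azuma–Hoeffding inequality, most runs of a given epoch are bad with probability at most $e^{-(2B+1)/8}\le e^{-2L}$. Let $\mathcal E$ be the event that (4) holds and no epoch has a bad majority. Since $2Le^{-2L}\le1/H$, we have $\mathbb P(\mathcal E)\ge1-2/H$.

*An invariant.* On $\mathcal E$, every epoch starts with
$$-2\sigma\le n(\mu_i^*-v)\le32R+2\sigma,\qquad b\le32R+6\sigma.\tag{5}$$
This holds initially. Suppose it holds at the start of some epoch.

If most runs are aborted, one of them is not bad. At its last step $t\le n$,
$$b<t(v-\mu_i^*)+(t\mu_i^*-V_t)\le2\sigma+16R+\sigma.$$
So (5) still holds after $b$ is doubled.

Otherwise, some run is neither aborted nor bad, and it has $n\mu_i^*-V_n\le16R+\sigma$. Every run that is not aborted has $n\mu_i^*-V_n\ge-\sigma$. The new $v$ therefore satisfies $-\sigma\le n(\mu_i^*-v)\le16R+\sigma$, and doubling $n$ gives (5).

*Cost of a run.* A run with last step $t$ has $(t-1)v-V_{t-1}\le b$. On $\mathcal E$, (4) and (5) give
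$$G\le1+G_{t-1}\le1+\sigma+(t-1)(\mu_i^*-v)+b\le65R+9\sigma=:\bar G.$$
Splitting on whether the run has a misleading step, we get, conditionally on its past,
$$\mathbb E[\min(G,\bar G)]\le2R+\frac{\bar G}{8\tau}=O(R+\sigma/\tau).$$
Since $G\le H$, the complement of $\mathcal E$ adds at most $2$ per run in expectation. The expected sum of $G$ over all runs is therefore $O(L^2)(R+\sigma/\tau)$.

Lemma A.4, with $W=O(\tau\varepsilon^{-2}L^9)$, now bounds the regret by $O(\varepsilon^{-2}L^{11})(\tau R+\sigma)$. ∎

#### Proof of Theorem 4.3

*Construction.* Let $4\le k\le M/2$ and $M\le20H$, and put $\eta=1/(5\sqrt H)$ and $\psi=(k/M)\sqrt H$. The contexts are $0,1,\dots,M$. Each nonzero context has probability $1/(20H)$, and context $0$ has the remaining mass. The arms are the $k$-element subsets $A\subseteq[M]$. In task $i$, the mean reward of arm $A$ is
$$1\quad\text{at context }i,\qquad\tfrac12-\eta\,\mathbf 1\{i\in A\}\quad\text{at all other contexts}.$$
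Rewards are either all Bernoulli or all Gaussian. Let $f_\pi(i)=\mathcal P\{x:x\ne i,\ i\in\pi(x)\}$, so that $f_\pi(0)=0$. Then $\Delta_i(\pi)=\eta f_\pi(i)$ and $k-1\le\sum_if_\pi(i)\le k$.

**Claim.** *Every plan with at most $e^{k/7}/4$ leaves has average regret at least $\psi/80$.*

Let $X$ be the set of contexts $x_1,\dots,x_H$ that occur. For a fixed $\pi$, we have $\sum_{i\in X}f_\pi(i)\le\sum_tf_\pi(x_t)$. The right side is a sum of independent $[0,1]$-valued variables with total mean at most $k/20$. By the exponential Markov inequality, it exceeds $k/4$ with probability at most
$$e^{(e-1)k/20-k/4}\le e^{-k/7}.$$
The plan has fewer than $e^{k/7}/2$ nodes. So with probability at least $1/2$, every policy in the plan satisfies
$$\sum_{i\notin X}f_\pi(i)\ge k-1-k/4\ge k/2.$$

Condition on such a sequence of contexts. Let $P_i$ be the law of the execution in task $i$, and $P_0$ its law when all means are $1/2$. Let $Y_i=\frac1H\sum_tf_{\pi_t}(i)\in[0,1]$, and let $n_i$ count the rounds whose arm contains $i$. For $i\notin X$, the chain rule gives $\mathrm{KL}(P_0\|P_i)\le3\eta^2E_0[n_i]$ under either reward model.

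The densities satisfy $p_0\le2p_i+2(\sqrt{p_0}-\sqrt{p_i})^2$, and squared Hellinger distance is at most KL divergence. Hence
$$E_0[Y_i]\le2E_i[Y_i]+6\eta^2E_0[n_i].$$
Summing over tasks $i\notin X$ and using $\sum_in_i=kH$, we obtain
$$\frac k2\le2\sum_{i\notin X}E_i[Y_i]+\frac{6k}{25}.$$
Thus $\sum_iE_i[Y_i]\ge k/8$. The average regret is at least $\frac12\cdot\eta H\cdot\frac k{8M}=\psi/80$, which proves the claim. By averaging, it also holds for random plans.

*A Bernoulli teacher.* Play independent uniformly random arms until $k$ distinct nonzero contexts have returned reward $0$. Then play the arm formed by those contexts. Context $i$ never returns $0$ in task $i$, so this arm is optimal.

Each search round finds a new such context with probability at least $(M-k)/(40H)\ge M/(80H)$. The search thus lasts at most $80Hk/M$ rounds in expectation, and each round has expected regret at most $\eta k/M$. The teacher's regret is at most $16(k/M)^2\sqrt H$.

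*Part 1.* Take $M=20H$ and $k=\lfloor5\sqrt R\,H^{3/4}\rfloor$, so that $4\sqrt R\,H^{3/4}\le k\le M/4$. The teacher's regret is at most $R$. Moreover, $\psi/80\ge\sqrt R\,H^{1/4}/400$ and $k/7\ge H^{3/4}/2$.

*Part 2.* Take $k=\lceil7\log(8M)\rceil$, so that the claim covers $2M$ leaves. Since $H\ge M^4$, the teacher's regret plus one is at most $17(k/M)^2\sqrt H$. The price is therefore $\Omega(M/k)$.

*Part 3.* Take $M=20H$ and $u=\lfloor c_0\log^{1/3}H\rfloor$ for a small constant $c_0>0$. Put $F=e^{u^2/2}$ and $n=\lceil H/F\rceil$. With $\Phi$ the standard normal distribution function, define
$$p=\mathbb P\big(\mathrm{Bin}(n,1/M)\ge u\big)\,\Phi(-u)^u\ \ge\ \tfrac12(20Fu)^{-u}\,\Phi(-u)^u=e^{-O(u^3)}.$$
For small $c_0$ and large $H$, we have $p\ge H^{-1/4}$. Set $k=\lfloor Mp/4\rfloor\ge4H^{3/4}$.

The teacher plays independent uniformly random arms for $n$ rounds. It *flags* a context if that context appeared at least $u$ times and its first $u$ rewards were all at most $1/2-u$. It then commits to an arm made of $k$ flagged contexts, or to any arm if there are too few.

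In task $i$, each context $j\in[M]\setminus\{i\}$ is flagged with probability at least $p$. Context $i$ is flagged with probability at most $p/F$, because $\Phi(-u-\frac12)\le e^{-u/2}\Phi(-u)$.

The number of flags has mean at least $(M-1)p\ge2k$. The $n$ rounds are independent, and changing one of them changes this number by at most $2$. By McDiarmid's inequality, there are fewer than $k$ flags with probability at most $e^{-k^2/(2H)}\le1/H$.

Using $n\le2H/F$ and $p\le8k/M$, the teacher's regret is at most
$$\eta\,\big(nk/M+Hp/F+1\big)\le2\psi/F+1.$$
For large $H$, we have $\psi\ge H^{1/4}/5\ge F$. By the claim, the price is at least $F/320=\exp(\Omega(\log^{2/3}H))$. ∎

### B.3 Proofs of auxiliary lemmas

#### Proof of Lemma A.1

We use induction on $|S|$. If the diameter is at most $\theta$, take a single cell. Otherwise, take two points at maximum distance. Their closed balls of radius $\theta/2$ are disjoint, so one of these balls, centered at $j$ say, has at most $|S|/2$ points.

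For $0\le u\le J$, let $B_u$ be the closed ball of radius $2uw$ around $j$, and let $x_u=\log_2(|S|/|B_u|)$. Then $x_0\le\log_2M$ and $x_J\ge1$. By the choice of $J$, some $u<J$ has $x_u\le(1+a)x_{u+1}$. Equivalently, $|B_{u+1}|^{1+a}\le|S|^a|B_u|$. The sets $S'=B_{u+1}$ and $S''=S\setminus B_u$ are nonempty proper subsets of $S$, and
$$|S'|^{1+a}+|S''|^{1+a}\le|S|^a|B_u|+|S|^a(|S|-|B_u|)=|S|^{1+a}.$$

Partition $S'$ and $S''$ by induction. Let $D$ be the closed ball of radius $(2u+1)w$ around $j$. Intersect the cells of $S'$ with $D$ and the cells of $S''$ with $S\setminus D$, and discard empty cells. This gives a partition of $S$.

The $w$-neighborhood of $D$ lies in $S'$, and that of $S\setminus D$ lies in $S''$. So the neighborhood of each new cell lies within the neighborhood supplied by the induction. Both bounds follow.

For a Gaussian or Bernoulli arm, distance increases as two means move apart. We may thus take $j$ to have an extreme mean. Then $S'$, $S''$, $D$ and $S\setminus D$ are intervals of means, and by induction so are the cells. ∎

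#### Proof of Lemma A.2

Condition on everything up to the end of line 2 of step $s$, and let $S$ be the label at that time. Put
$$\bar D=\frac1{|S|}\sum_{j\in S}\rho\,d_{\pi_s}(i,j)^2,$$
where every summand lies in $[0,1]$. Since $c_s$ is uniform on $S$, we have $\mathbb E[Z_s]\le1+\bar D$.

The label $S^+$ at the end of the step is contained in $\{j\in S:\rho\,d_{\pi_s}(i,j)^2\le U_s\}$. The size of this last set is independent of $(c_s,o_s)$ and has mean $(1-\bar D)|S|$. Therefore
$$\mathbb E\big[Z_s|S^+|\big]\le(1+\bar D)(1-\bar D)|S|\le|S|.$$
Labels only shrink, so the size of the current label times $\prod_sZ_s$ is a supermartingale. It starts at a value of at most $M$, and labels are nonempty. Optional stopping proves the first claim.

Since $2^x\le1+x$ on $[0,1]$, we may take $Z_s=2^{\rho d_s^2}$, which gives $\mathbb E[2^{\rho I}]\le M$. Jensen's and Markov's inequalities yield (3). ∎

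#### Proof of Lemma A.3

*One step.* Fix $\pi$ and $c$, and let $d=d_\pi(c,i)$, so that $\rho d^2\le1$. Let $\bar\ell$ equal $\ell$ if the step is not misleading, and $0$ otherwise. We claim that
$$\mathbb E_{o\sim\nu_i(\pi)}\big[\bar\ell^{\,q}\big]\le1+\rho d^2.\tag{6}$$

In the Gaussian regimes, the left side equals $\mathbb E_{\mathcal P}\exp(q(q-1)\delta(x)^2/2)$. In (G), $\delta$ is constant, and (1) bounds this by $e^{\rho d^2/2}\le1+\rho d^2$. In (C), convexity and $\delta^2\le1$ bound it by $1+e^{q^2/2}\,\mathbb E_{\mathcal P}[\delta^2]\le1+\rho d^2$.

In (A), put $y=\sqrt\ell$. On $[0,1+1/q]$, the second derivative of $y^{2q}$ is at most $4e^2q^2\le30q^2$. Taylor's theorem gives
$$\bar\ell^{\,q}\le1+2q(y-1)+15q^2(y-1)^2.$$
This also holds for $y>1+1/q$, where the left side is zero. Under $\nu_i(\pi)$ we have $\mathbb E[y]\le1$ and $\mathbb E[(y-1)^2]\le d^2$, which proves (6).

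*The run.* Extend the run to $H$ steps by ignoring its stopping rule. This can only increase both quantities in the lemma. Let $\mathbb Q$ be the law of the same process when each $o_s$ is drawn from $\nu_i(\pi_s)$, with the guard skipped if $\gamma=0$. Under $\mathbb Q$, the simulated history has exactly the law of the teacher's history on task $i$. So $x_t=\mathbb E_{\mathbb Q}[g(\pi_t)]$ satisfies $\sum_tx_t=\mathrm{Cost}_i^g(\mathcal A)$.

By (6) and Lemma A.2, $\mathbb E_{\mathbb Q}\prod_{s<t}\bar\ell_s^{\,q}\le M$. A change of measure, Hölder's inequality and $0\le g\le1$ give
$$\mathbb E\big[g(\pi_t)\mathbf 1\{\text{no misleading step before }t\}\big]=\mathbb E_{\mathbb Q}\Big[g(\pi_t)\prod_{s<t}\bar\ell_s\Big]\le x_t^{1-1/q}M^{1/q}.$$
Treating $x\ge1/H$ and $x<1/H$ separately shows that $x^{1-1/q}\le H^{1/q}(x+1/H)$. Summing over $t\le H$ proves the first claim.

A misleading observation satisfies $\sqrt{\nu_c}-\sqrt{\nu_i}>\sqrt{\nu_c}/(q+1)$. Step $s$ is therefore misleading with conditional probability at most $(q+1)^2d_s^2\le4L^2d_s^2$. The second claim follows from (3). ∎

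#### Proof of Lemma A.4

Every test with a node consumes at least one round, so at most $H$ such tests begin within the horizon. By Lemma 3.3, the real execution can be coupled to agree with the ideal walk until it reaches a leaf or round $H$, except with probability $1/H$. This exception contributes at most $1$ to the cost. A walk without a mark costs at most $H$.

It remains to charge the steps $s\le s^*$. All pulls due to step $s$ use the decision $\pi_s$. Given the past and $\pi_s$, their expected numbers are at most:

- $N\rho$ for line 2;
- $H/T$ for a leaf created in line 4;
- $N\rho\,\mathbb E\big[U^{-1}\mathbf 1\{U>1/T\}\big]=N\rho\log T$ for line 5, which is cut off if the step is marked;
- $16L^2N\,\mathbb E[1/\nu_c(o\mid\pi_s)]\le16mL^2N\le N\rho$ for the guard.

These add up to at most $W$. The event $\{s\le s^*\}$ is determined before step $s$, so summing over the steps completes the proof. ∎
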